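# Support Recovery for Distributed Best-Subset Selection in Generalized Linear Models: A One-Swap Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Splicing on a surrogate likelihood selects variables in a generalized linear model without pooling the data. Its main guarantee, due to Lin, Xiao, Guo, Liu, Tong and Zhang, is that the selected set contains the true support with high probability. This paper gives a short proof of that guarantee under explicitly stated conditions. The proof uses only the fact that the algorithm, when it stops, has rejected an exchange of one pair of variables. A deterministic lemma and one union bound then give the result for every starting set and every maximum exchange size. Our curvature condition covers the one previously used for distributed linear models, and an example shows that its order cannot be improved for generalized linear models.

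*Key words and phrases:* Best-subset selection, Distributed statistical learning, Generalized linear models, Splicing technique, Support recovery.

## 1. Introduction

### 1.1 Literature Review

When observations with many predictors are held at several sites, one would like to identify the relevant predictors as reliably as if the data were pooled. This requires a loss that one machine can evaluate and a search that avoids enumerating subsets.

#### 1.1.1 Distributed selection by surrogate losses

Shamir et al. (2014) and Jordan et al. (2019) correct the loss of one machine by a global gradient. Lan et al. (2024) combine this surrogate with an $\ell_0$ constraint in linear models. Lin et al. (in press) extend the method to generalized linear models (GLMs) under the name DBESS-GLM. Their Theorem 1, on support recovery, is the subject of this paper.

#### 1.1.2 Splicing and single exchanges

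Splicing was introduced by Zhu et al. (2020) and extended to GLMs by Zhu et al. (2023). The original recovery argument supposes that $q$ true variables are missed and studies the exchange of size $q$. It partitions the variables according to whether they are kept, dropped, added or left out. It then bounds the signal in these parts and compares estimates of the loss before and after the exchange. Zhu et al. (2024) treat general losses with unweighted scores, allowing exchanges as large as the active set.

Single exchanges are older. Shalev-Shwartz et al. (2010), Jain et al. (2011) and Axiotis & Sviridenko (2020) analyze the progress made by replacing the smallest coefficient with the coordinate of largest gradient. Beck & Eldar (2013) show that, at a point stable under single exchanges, the gradient is bounded by a multiple of the smallest coefficient. Inequality (S.3) below is a version of their observation. Deducing recovery from such stationarity and a minimum signal is also familiar from hard thresholding (Yuan et al. 2016). These works concern unweighted rankings, whereas DBESS-GLM weights its rankings by the Hessian.

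### 1.2 Proposal and Contributions

We apply the single-exchange idea at the point where DBESS-GLM stops. If $q$ true variables are missed, then at least $q$ false ones are active. Averaging over each group gives a large gradient outside the active set and a small coefficient inside it, and $q$ cancels when the two are compared. The proof needs no partition of exchanged blocks, no estimate of the excess loss, no convergence rate and no third derivative.

One qualification is needed. Lin et al. place their conditions (A1)–(A6) and their proof in a supplement, of which we could consult only (A1) and the opening of (A2). We therefore state all conditions in full, modelling the remaining ones on Lan et al. (2024). We obtain the entire conclusion of the theorem, but we cannot certify that (A1)–(A6), as worded, imply our conditions.

The substantive choice is the numerical condition on curvature, and two propositions support it. Proposition 1 shows that it loses nothing relative to Lan et al. in the linear model. Proposition 2 shows that their condition, carried over unchanged, would make the theorem false for GLMs, and that ours has the best possible order. Neither proposition is used in proving the theorem.

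### 1.3 Organization and Notation

Section 2 recalls the algorithm and states the deterministic lemma. Section 3 states the theorem and the two propositions, and Section 4 concludes. The conditions and all proofs follow in the supplementary materials. The whole proof of the theorem is Section S2.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_j$ for a coordinate vector. The vector $\mathbf w_{\mathcal A}$ agrees with $\mathbf w$ on $\mathcal A$ and is zero elsewhere, and $\|\mathbf w\|_{(s)}=\max_{|\mathcal A|\le s}\|\mathbf w_{\mathcal A}\|$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The true coefficient $\boldsymbol\beta^*\in\mathbb R^p$, $p\ge2$, has support $\mathcal A^*$ of size $s^*\ge1$, and $\vartheta=\min_{j\in\mathcal A^*}|\beta_j^*|$.

## 2. Methodology and Algorithm

### 2.1 Problem Setup and Algorithm Framework

There are $N=mn$ observations with $\mathbb E y_i=b'(\mathbf x_i^\top\boldsymbol\beta^*)$. Machine $k$ holds $n$ of them, with design matrix $\boldsymbol X_k$. Up to constants, the local and global losses are
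$$
\mathcal L_k(\boldsymbol\beta)=\frac1n\sum_{i\text{ on machine }k}\{b(\mathbf x_i^\top\boldsymbol\beta)-y_i\mathbf x_i^\top\boldsymbol\beta\},\qquad \mathcal L=\frac1m\sum_{k=1}^m\mathcal L_k .
$$
Algorithm 1 of Lin et al., called DBESS-GLM.Fix, takes a support size $s$ and an initial value $\boldsymbol\beta_0$. It chooses a starting set from the $s$ largest absolute marginal estimates. In round $t=0,\dots,T-1$ it obtains $\boldsymbol\beta_{t+1}$ by splicing on
$$
f_t(\boldsymbol\beta)=\mathcal L_1(\boldsymbol\beta)+\{\nabla\mathcal L(\boldsymbol\beta_t)-\nabla\mathcal L_1(\boldsymbol\beta_t)\}^\top\boldsymbol\beta,
$$
and it stops early if the support repeats. The selected set $\widehat{\mathcal A}$ is the support of the last iterate. The final refit does not change $\widehat{\mathcal A}$.

### 2.2 The Splicing Method and Its Stopping Points

Let $f$ be a loss and $\mathcal A$ a set of size $s$. Let $\hat{\boldsymbol\beta}$ minimize $f$ over vectors supported in $\mathcal A$, and put $\mathbf d=\nabla f(\hat{\boldsymbol\beta})$, so that $\mathbf d_{\mathcal A}=\mathbf 0$. The backward and forward sacrifices are
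$$
\xi_j=\partial_j^2f(\hat{\boldsymbol\beta})\,\hat\beta_j^2\quad(j\in\mathcal A),\qquad 
\zeta_j=d_j^2/\partial_j^2f(\hat{\boldsymbol\beta})\quad(j\notin\mathcal A).
$$
For $C=1,\dots,C_{\max}$, splicing exchanges the $C$ variables of smallest $\xi$ for the $C$ variables of largest $\zeta$, and refits. Ties are broken arbitrarily. A candidate is accepted if it lowers the loss by more than $\tau_s\ge0$, and the procedure repeats until none is accepted. It terminates because there are finitely many sets.

At termination, let $i$ minimize $\xi$ and let $j$ maximize $\zeta$. The candidate with $C=1$ has been rejected, so
$$
f(\boldsymbol\beta)\ge f(\hat{\boldsymbol\beta})-\tau_s\quad\text{for every }\boldsymbol\beta\text{ supported in }(\mathcal A\setminus\{i\})\cup\{j\}.\tag{2.1}
$$

Suppose that $f$ is twice continuously differentiable and that its Hessian $H$ at every $2s$-sparse point satisfies
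$$
\mathbf w^\top H\mathbf w\ge\mu\|\mathbf w\|^2,\qquad |\mathbf w^\top H\mathbf z|\le\nu\|\mathbf w\|\|\mathbf z\|,\qquad \ell\le H_{ll}\le L\tag{2.2}
$$
for all $l$ and all $s$-sparse $\mathbf w,\mathbf z$ with disjoint supports, where $\mu,\ell>0$. Define
$$
\lambda=L/\ell,\qquad Q=\nu+\lambda(L+\nu),\qquad \rho=Q\nu/\mu^2 .
$$

**Lemma 1.** *Assume (2.2) and $s^*\le s$, and put $\varepsilon=\|\nabla f(\boldsymbol\beta^*)\|_{(s)}$. If*
$$
(1+Q/\mu)\,\varepsilon+\sqrt{2\lambda L\tau_s}<(1-\rho)\mu\vartheta,\tag{2.3}
$$
*then the output of splicing satisfies $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le\varepsilon/\mu<\vartheta$. In particular, $\mathcal A^*\subseteq\operatorname{supp}(\hat{\boldsymbol\beta})$.*

## 3. Theoretical Properties

Conditions (C1)–(C6) are listed in Section S1. The numerical condition among them is $\rho<1$.

**Theorem 1.** *Assume (C1)–(C6) and $s^*\le s$. Run DBESS-GLM.Fix with any $1\le C_{\max}\le s$ and any starting sets. There is a constant $K>0$ such that, for all large $N$,*
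$$
\mathbb P(\mathcal A^*\subseteq\widehat{\mathcal A})\ge1-2\exp\Big\{\log p-K\frac Ns\min_{j\in\mathcal A^*}|\beta_j^*|^2\Big\}.
$$
*Consequently $\mathbb P(\mathcal A^*\subseteq\widehat{\mathcal A})\to1$. If $s=s^*$, then $\mathbb P(\widehat{\mathcal A}=\mathcal A^*)\to1$.*

This is the conclusion of Theorem 1 of Lin et al., with one exponential term in place of three.

We next compare numerical conditions. In the linear model, let $m_s$ and $M_s$ bound the eigenvalues of the $s\times s$ principal submatrices of the local Gram matrices. Let $\nu_s$ bound the norms of their off-diagonal blocks of size at most $s\times s$. With $\kappa=M_s/m_s$ and $r=\nu_s/m_s$, condition (A3) of Lan et al. (2024) asks that, for some $\Delta\in(0,1)$,
$$
(\kappa+2r^2+\kappa r^2)\{(2+\Delta+2r)^2+(2+\Delta)^2\}r^2<(1-\Delta)(1-2r^2-\kappa r^2).\tag{3.1}
$$

**Proposition 1.** *(a) In the linear model, (3.1) implies $r<0.27$. If $r<0.27$, then $\rho<1$ after a rescaling of the columns, and Theorem 1 applies.*

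*(b) In a GLM, suppose that the $s\times s$ principal submatrices of the Hessian have eigenvalues in $[\mu,L]$. If (3.1) holds with $r=\nu/\mu$ and $\kappa=L/\mu\le2$, then $\rho<1$ with $\ell=\mu$.*

Some restriction on $\kappa$ in (b) is unavoidable, as the next result shows.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. For every large integer $\omega$, and in each case below, there is a GLM on which DBESS-GLM.Fix, started from marginal screening, has $\mathbb P(\mathcal A^*\subseteq\widehat{\mathcal A})\to0$:*

*(a) $\nu/\mu\le C_0\omega^{-2}$ and $C_{\max}=1$;*

*(b) $\nu/\mu\le C_0\omega^{-1}$ and $C_{\max}$ is arbitrary.*

*These models satisfy all the conditions except (C4), with $c_0=\omega^{-1/2}$, $|b'''|\le1/c_0$, $\ell=\mu$ and $L=2\omega\mu$. Their designs have orthogonal columns, and their Hessians have eigenvalues in $[\mu,L]$.*

For these constants, $\rho<1$ holds when $\nu/\mu\le\omega^{-2}/5$. Case (a) thus shows that (C4) has the optimal order for a theorem that, like that of Lin et al., allows any $C_{\max}$.

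Both cases satisfy (3.1) for large $\omega$, whether it is read for the Gram matrix, where $r=0$, or for the Hessian, where $\kappa r^2\to0$. By (b), neither reading suffices for GLMs, even when $C_{\max}=s$.

## 4. Discussion

Support recovery by DBESS-GLM follows from the rejection of one exchange. The distributed structure enters only through the surrogate gradient at $\boldsymbol\beta^*$, so Lemma 1 applies equally to centralized splicing and to other smooth losses. We have not pursued weaker conditions under the extra requirement $C_{\max}=s$. Proposition 2(b) shows that at most one factor of $L/\mu$ could be gained in that way.

## Supplementary Materials

### S1 Assumptions

The design is fixed, or is conditioned on. The constants below and the number of rounds $T$ do not depend on $N$, while $p,s,m$ and $\boldsymbol\beta^*$ may. Define
$$
\mathbf R(\boldsymbol\beta)=\{\nabla\mathcal L(\boldsymbol\beta)-\nabla\mathcal L(\boldsymbol\beta^*)\}-\{\nabla\mathcal L_1(\boldsymbol\beta)-\nabla\mathcal L_1(\boldsymbol\beta^*)\}.
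$$

**(C1)** The function $b$ is twice continuously differentiable, with $c_0\le b''\le1/c_0$ for some $c_0\in(0,1]$.

**(C2)** The errors $W_i=y_i-\mathbb Ey_i$ are independent and sub-Gaussian: $\mathbb Ee^{tW_i}\le e^{\sigma^2t^2/2}$ for all $t$.

**(C3)** For all $k$ and all $s$-sparse $\mathbf w$, $\|\boldsymbol X_k\mathbf w\|^2\le nM_s\|\mathbf w\|^2$. The Hessian of $\mathcal L_1$ satisfies (2.2).

**(C4)** $\rho<1$.

**(C5)** $\tau_s=o(\vartheta^2)$ and $s\log p=o(N\vartheta^2)$.

**(C6)** $\|\mathbf R(\boldsymbol\beta_0)\|_{(s)}=o(\vartheta)$.

Conditions (C1) and (C2) correspond to (A1) and (A2) of Lin et al., without the third derivative. Given (C1), the Gram constants of Section 3 yield (2.2) with
$$
\mu=\ell=c_0m_s,\qquad L=M_s/c_0,\qquad \nu=\tfrac12(c_0^{-1}+c_0)\nu_s+\tfrac12(c_0^{-1}-c_0)M_s .
$$
The last value comes from writing $b''$ as the midpoint of $[c_0,1/c_0]$ plus a remainder.

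Conditions (C5) and (C6) follow from the rates assumed by Lan et al., namely
$$
\tau_s=O\Big(\frac{s\log p\log\log N}{N}\Big),\qquad \frac{s\log p\log\log N}{N}=o(\vartheta^2),\qquad \|\mathbf R(\boldsymbol\beta_0)\|=O\Big(\sqrt{\frac{s\log p}{N}}\Big).
$$
Condition (C6) quantifies the good initialization that Lin et al. assume in their Remark 3, where the one-step estimator is considered.

### S2 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\mathcal A$ be the final active set and $\mathcal U=\mathcal A^*\setminus\mathcal A$. Put $\mathbf h=\hat{\boldsymbol\beta}-\boldsymbol\beta^*=\mathbf h_{\mathcal U}+\mathbf h_{\mathcal A}$, $u=\|\mathbf h_{\mathcal U}\|$ and $v=\|\mathbf h_{\mathcal A}\|$. Then
$$
\mathbf d-\nabla f(\boldsymbol\beta^*)=\bar H\mathbf h,\qquad \bar H=\int_0^1\nabla^2f(\boldsymbol\beta^*+t\mathbf h)\,dt,
$$
and $\bar H$ satisfies (2.2). Take inner products with $\mathbf h_{\mathcal A}$ and with $\mathbf h_{\mathcal U}$. Since $\mathbf d_{\mathcal A}=\mathbf 0$, we obtain
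$$
\mu v\le\nu u+\varepsilon,\qquad \mu u\le\|\mathbf d_{\mathcal U}\|+\nu v+\varepsilon.\tag{S.1}
$$

Suppose that $q=|\mathcal U|\ge1$, and take $i,j$ as in (2.1). Since $s\ge s^*$, the set $\mathcal A\setminus\mathcal A^*$ has at least $q$ elements, and $\hat{\boldsymbol\beta}$ equals $\mathbf h$ on it. Comparing the extreme sacrifices with averages gives
$$
q\ell\hat\beta_i^2\le q\xi_i\le\sum_{l\in\mathcal A\setminus\mathcal A^*}\xi_l\le Lv^2,\qquad
\frac{\|\mathbf d_{\mathcal U}\|^2}{L}\le\sum_{l\in\mathcal U}\zeta_l\le q\zeta_j\le\frac{qd_j^2}{\ell}.\tag{S.2}
$$

Apply (2.1) to $\hat{\boldsymbol\beta}-\hat\beta_i\mathbf e_i-t\operatorname{sign}(d_j)\mathbf e_j$ with $t\ge0$. Taylor's formula, (2.2) and $d_i=0$ give
$$
-\tau_s\le-t|d_j|+\tfrac L2\hat\beta_i^2+\nu t|\hat\beta_i|+\tfrac L2t^2 .
$$
The choice $t=(|d_j|-\nu|\hat\beta_i|)_+/L$ yields $(|d_j|-\nu|\hat\beta_i|)_+^2\le L^2\hat\beta_i^2+2L\tau_s$. Hence
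$$
|d_j|\le(L+\nu)|\hat\beta_i|+\sqrt{2L\tau_s}.\tag{S.3}
$$

By (S.2) and (S.3), $\|\mathbf d_{\mathcal U}\|\le\lambda(L+\nu)v+\sqrt{2q\lambda L\tau_s}$. Substituting into (S.1),
$$
\mu u\le Qv+\varepsilon+\sqrt{2q\lambda L\tau_s}\le\rho\mu u+(1+Q/\mu)\varepsilon+\sqrt{2q\lambda L\tau_s}.
$$
Since $u=\|\boldsymbol\beta^*_{\mathcal U}\|\ge\sqrt q\,\vartheta$, this contradicts (2.3).

Thus $\mathcal U$ is empty and $u=0$. Now (S.1) gives $\|\mathbf h\|=v\le\varepsilon/\mu$, which is less than $\vartheta$ by (2.3). ∎

**Proof of Theorem 1.** Each $f_t$ has the Hessian of $\mathcal L_1$, and
$$
\nabla f_t(\boldsymbol\beta^*)=\nabla\mathcal L(\boldsymbol\beta^*)+\mathbf R(\boldsymbol\beta_t).\tag{S.4}
$$
For $s$-sparse $\boldsymbol\beta$ and an $s$-sparse unit vector $\mathbf w$, conditions (C1) and (C3) give
$$
|\mathbf w^\top\{\nabla\mathcal L_k(\boldsymbol\beta)-\nabla\mathcal L_k(\boldsymbol\beta^*)\}|\le\frac{\|\boldsymbol X_k\mathbf w\|\,\|\boldsymbol X_k(\boldsymbol\beta-\boldsymbol\beta^*)\|}{c_0n}\le\frac{\sqrt2M_s}{c_0}\|\boldsymbol\beta-\boldsymbol\beta^*\|.
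$$
Here we split $\boldsymbol\beta-\boldsymbol\beta^*$ into two disjoint $s$-sparse parts. Hence $\|\mathbf R(\boldsymbol\beta)\|_{(s)}\le\Lambda\|\boldsymbol\beta-\boldsymbol\beta^*\|$ with $\Lambda=2\sqrt2M_s/c_0$. Set
$$
\Gamma_t=\sum_{l=0}^t(\Lambda/\mu)^l,\qquad c=\frac{(1-\rho)\mu}{4(1+Q/\mu)\Gamma_{T-1}},\qquad K=\frac{c^2}{2\sigma^2M_s}.
$$

The $j$th coordinate of $\nabla\mathcal L(\boldsymbol\beta^*)$ is $-N^{-1}\sum_ix_{ij}W_i$, which is sub-Gaussian with variance parameter at most $\sigma^2M_s/N$. By the Chernoff bound and a union bound, the event
$$
E=\{\|\nabla\mathcal L(\boldsymbol\beta^*)\|_\infty\le c\vartheta/\sqrt s\}
$$
has probability at least $1-2p\exp(-KN\vartheta^2/s)$.

For large $N$, (C5) and (C6) give $\sqrt{2\lambda L\tau_s}<(1-\rho)\mu\vartheta/2$ and $\|\mathbf R(\boldsymbol\beta_0)\|_{(s)}\le c\vartheta$. We claim that on $E$, in every round performed,
$$
\varepsilon_t:=\|\nabla f_t(\boldsymbol\beta^*)\|_{(s)}\le2c\vartheta\,\Gamma_t .
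$$
For $t=0$ this follows from (S.4). If it holds in round $t$, then (2.3) holds for $f_t$, and Lemma 1 gives $\|\boldsymbol\beta_{t+1}-\boldsymbol\beta^*\|\le\varepsilon_t/\mu$. By (S.4), $\varepsilon_{t+1}\le c\vartheta+(\Lambda/\mu)\varepsilon_t\le2c\vartheta\,\Gamma_{t+1}$, which proves the claim.

Lemma 1 therefore applies in the last round, so $\mathcal A^*\subseteq\widehat{\mathcal A}$ on $E$. By (C5), $\mathbb P(E)\to1$. If $s=s^*$, then $|\widehat{\mathcal A}|\le s$ forces equality. ∎

**Remark 1.** If $\boldsymbol\beta_0$ depends on the data, add $\mathbb P(\|\mathbf R(\boldsymbol\beta_0)\|_{(s)}>c\vartheta)$ to the failure probability. The constant $K$ can be taken independent of $T$ if $\mathbf R$ admits a constant $\Lambda<\mu$, since $\Gamma_t$ is then bounded. The same is true when $s=s^*$, since on $E$ the algorithm then stops within two rounds.

### S3 Proofs of the Propositions

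**Proof of Proposition 1.** Dropping nonnegative terms from (3.1) gives
$$
\kappa r^2\big[1+4(1+r^2)\{1+(1+r)^2\}\big]<1-2r^2.\tag{S.5}
$$

(a) For $r\ge0.27$, the left side exceeds $0.89$ and the right side is below $0.86$. Thus $r<0.27$.

Let $H=\boldsymbol X_1^\top\boldsymbol X_1/n$ have diagonal part $D$, and let $\mathbf w$ be $s$-sparse. For a uniformly random subset $\mathcal B$ of the coordinates, the usual decoupling identity reads
$$
\mathbf w^\top(H-D)\mathbf w=4\,\mathbb E\,\mathbf w_{\mathcal B}^\top H\mathbf w_{\mathcal B^c}.
$$
The right side is at most $2\nu_s\|\mathbf w\|^2$ in absolute value, so $\mathbf w^\top D\mathbf w\le(1+2r)\mathbf w^\top H\mathbf w$. Also $D_{ll}\ge m_s$. Therefore $D^{-1/2}HD^{-1/2}$ satisfies (2.2) with $\ell=L=1$, $\mu=1/(1+2r)$ and $\nu=r$. These values give $\rho=r(1+2r)^3<0.99$.

The rescaling leaves all sacrifices and fitted losses unchanged, and Theorem 1 allows any starting set. It changes $\vartheta$, $M_s$ and $\|\mathbf R(\boldsymbol\beta_0)\|_{(s)}$ only by bounded factors.

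(b) If $r\le1/5$, then $\kappa r^2\le2/25<1/12$. Otherwise (S.5) gives $\kappa r^2<0.92/11.15<1/12$. In both cases,
$$
\rho=\kappa^2r+(1+\kappa)r^2\le\sqrt{\kappa^3\cdot\kappa r^2}+2\kappa r^2<\sqrt{2/3}+1/6<1.\qquad∎
$$

**Proof of Proposition 2.** We build a noiseless example, make screening start at the wrong set, and then realize the example as a GLM.

*Step 1: a noiseless example.* Let $\psi$ be continuously differentiable, with $\psi'(0)=0$, $\psi''=\omega$ on $(1,2)$ and $\psi''=1$ outside $[1,2]$. Put $B(t,t')=\psi(t)-\psi(t')-\psi'(t')(t-t')$ and $\gamma=4/\sqrt\omega$. Let
$$
f(\boldsymbol\beta)=\sum_{\mathbf x} w_{\mathbf x}B(\mathbf x^\top\boldsymbol\beta,\mathbf x^\top\boldsymbol\beta^*),
$$
with the following rows in $\mathbb R^5$, where both signs are included.

| Rows $\mathbf x$ | Weight $w_{\mathbf x}$ |
|---|---|
| $\gamma\mathbf e_1,\ \gamma\mathbf e_2$ | $\gamma^{-2}$ |
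| $\mathbf e_4,\ \mathbf e_5$ | $1$ |
| $(2/a)(\mathbf e_4\pm\mathbf e_3),\ (2/a)(\mathbf e_5\pm\mathbf e_3)$ | $a/\omega$ |
| $\mathbf e_4\pm\omega^3\mathbf e_3$ | $\omega^{-6}/2$ |

In case (a), take $a=\omega^2/8$ and $\boldsymbol\beta^*=(3/\gamma,3/\gamma,a,0,0)$. In case (b), take $a=\omega/4$ and $\boldsymbol\beta^*=(3/\gamma,0,a,0,0)$. Asymptotic notation in this step refers to $\omega\to\infty$.

The weighted Gram matrix is diagonal, with entries between $1$ and $1+o(1)$. For any second derivative with values in $[1,\omega]$, the Hessian therefore has eigenvalues in $[1,2\omega]$. Its off-diagonal entries are $O(1/a)$. So (2.2) holds with $\mu=\ell=1$, $L=2\omega$ and $\nu=O(1/a)$.

On $\mathcal A=\{1,4,5\}$ the loss is separable. We have $\hat\beta_1=3/\gamma$ and $\xi_1=9\omega/16$. For $j=4,5$ and $\beta_j\in[1,2]$, direct differentiation gives $\partial_jf=\psi'(\beta_j)-2+o(1)$. This is negative at $1$ and positive at $2$. Hence $\hat\beta_j\in(1,2)$ and $\xi_j>\omega>\xi_1$, so every exchange removes variable 1.

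In case (a), $\zeta_2=(\omega+2)^2/\gamma^2>\omega^3/16$. Moreover $d_3=-a+O(1)$, and the last pair of rows gives $\partial_3^2f\ge\omega$. Thus $\zeta_3\le(1+o(1))\omega^3/64<\zeta_2$, and the only candidate is $\{2,4,5\}$. By symmetry, the only candidate from that set is $\{1,4,5\}$. Variable 3 is never selected.

In case (b), the identity $B(0,t)=\int_0^tz\psi''(z)\,dz$ gives
$$
f(\hat{\boldsymbol\beta})\le f(\boldsymbol\beta^*-a\mathbf e_3)=a^2/2+O(a)=(1+o(1))\,\omega^2/32 .
$$
Every vector with $\beta_1=0$ has loss at least $\gamma^{-2}B(0,3)\ge3\omega^2/32$. All exchanges are rejected, and variable 3 is again missed.

*Step 2: the starting set.* Add a variable 0 with $\beta^*_0=3/\delta$, and take $s=4$. Add the row $\mathbf e_0$ with weight 1, and the rows $\delta(\mathbf e_j\pm\mathbf e_0)$, $j=1,4,5$, with weight $\eta/\delta^2$. Choose rational $\eta>0$ small, and then rational $\delta>0$ small. The Gram matrix remains diagonal, and the Hessian bounds change by $O(\eta\omega)$.

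For bounded $\boldsymbol\beta-\boldsymbol\beta^*$ and small $\delta$, the new rows add exactly
$$
(\tfrac12+3\eta)(\beta_0-\beta_0^*)^2+\eta\sum_{j=1,4,5}(\beta_j-\beta_j^*)^2
$$
to the loss. Hence the strict comparisons of Step 1 persist when variable 0 is adjoined to the active sets. Its sacrifice $\xi_0\ge9/\delta^2$ is the largest.

As $\delta\to0$, the derivative of $t\mapsto f(t\mathbf e_j)$ at any fixed $t$ equals $-\eta(\omega-1)/\delta+O(1)$ for $j=1,4,5$. It also tends to $-\infty$ for $j=0$. These four marginal estimates diverge, while those of variables 2 and 3 are unchanged. Screening therefore selects $\{0,1,4,5\}$.

*Step 3: realization as a GLM.* Put
$$
G_J(\theta)=\log\int_J^{2J}e^{\theta z-z^2/2}\,dz,\qquad b(\theta)=\tfrac12\omega^{-1/2}\theta^2+(\omega-1)G_J(\omega^{-1/4}\theta).
$$
Up to a constant, $b$ is the cumulant function of a normal variable plus $\omega-1$ independent bounded variables, so (C2) holds.

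The derivatives $G_J''(\theta)$ and $G_J'''(\theta)$ are the variance and third central moment of $\mathcal N(\theta,1)$ conditioned on $[J,2J]$. Conditioning a normal variable on an interval does not increase its variance. A log-concave law of variance at most one has third central moment bounded by an absolute constant (Lovász & Vempala 2007). Thus (C1) holds with $c_0=\omega^{-1/2}$, and $|b'''|=O(\omega^{1/4})\le1/c_0$ for large $\omega$.

Multiply all rows by $\omega^{1/4}J$, and repeat them on each machine in proportion to their weights. Then $\mathbf R\equiv\mathbf 0$, and each surrogate equals $\mathcal L$ up to a constant. Up to a positive factor and a constant, $\mathbb E\mathcal L$ is the loss $f$ with $\psi''(t)$ replaced by
$$
1+(\omega-1)G_J''(Jt)\in[1,\omega].
$$
As $J\to\infty$, this converges to $\psi''(t)$ locally uniformly off $\{1,2\}$. By strong convexity, the finitely many restricted fits converge, together with their gradients and losses. The bounds on the sacrifices used values of $\psi''$ only away from $\{1,2\}$. All the strict comparisons therefore hold for a large fixed $J$.

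Finally, let $N\to\infty$ and $\tau_s\to0$, so that (C5) holds. The difference $\mathcal L-\mathbb E\mathcal L$ is affine, with slope tending to zero in probability. The comparisons thus hold with probability tending to one, and variable 3 is missed. ∎

## References

Axiotis, K. & Sviridenko, M. (2020), 'Sparse convex optimization via adaptively regularized hard thresholding', arXiv:2006.14571.

Beck, A. & Eldar, Y. C. (2013), 'Sparsity constrained nonlinear optimization: Optimality conditions and algorithms', *SIAM Journal on Optimization* **23**(3), 1480–1509.

Jain, P., Tewari, A. & Dhillon, I. S. (2011), 'Orthogonal matching pursuit with replacement', arXiv:1106.2774.

Jordan, M. I., Lee, J. D. & Yang, Y. (2019), 'Communication-efficient distributed statistical inference', *Journal of the American Statistical Association* **114**(526), 668–681.

Lan, J., Lin, H. & Wang, X. (2024), 'Minimax and communication-efficient distributed best subset selection with oracle property', arXiv:2408.17276.

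Lin, H., Xiao, X., Guo, C., Liu, Y., Tong, T. & Zhang, R. (in press), 'Generalized linear models in distributed environments: A framework for optimal subset selection', *Statistica Sinica*, doi:10.5705/ss.202025.0189.

Lovász, L. & Vempala, S. (2007), 'The geometry of logconcave functions and sampling algorithms', *Random Structures & Algorithms* **30**(3), 307–358.

Shalev-Shwartz, S., Srebro, N. & Zhang, T. (2010), 'Trading accuracy for sparsity in optimization problems with sparsity constraints', *SIAM Journal on Optimization* **20**(6), 2807–2832.

Shamir, O., Srebro, N. & Zhang, T. (2014), Communication-efficient distributed optimization using an approximate Newton-type method, *in* 'International Conference on Machine Learning', PMLR, pp. 1000–1008.

Yuan, X.-T., Li, P. & Zhang, T. (2016), 'Exact recovery of hard thresholding pursuit', *Advances in Neural Information Processing Systems* **29**.

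Zhu, J., Wen, C., Zhu, J., Zhang, H. & Wang, X. (2020), 'A polynomial algorithm for best-subset selection problem', *Proceedings of the National Academy of Sciences* **117**(52), 33117–33123.

Zhu, J., Zhu, J., Tang, B., Chen, X., Lin, H. & Wang, X. (2023), 'Best-subset selection in generalized linear models: A fast and consistent algorithm via splicing technique', arXiv:2308.00251.

Zhu, J., Zhu, J., Wang, Z., Tang, B., Wang, X. & Lin, H. (2024), 'Sparsity-constraint optimization via splicing iteration', arXiv:2406.12017.
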